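# Relaxation and Approximation Guarantees of Kernel Max-Sliced Wasserstein Distances for Resistance Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel max-sliced (KMS) Wasserstein distance compares two distributions through the best real-valued function in the unit ball of a reproducing kernel Hilbert space. Finding this function is a non-convex problem, and the published guarantee for its semidefinite relaxation (SDR) loses a factor of order $n^2$ on $n$ samples. We ask whether the choice of kernel can remove this loss, and show that it can. For resistance kernels, which include the regularized Laplacian kernel of every weighted graph, the SDR is within a factor $2$ of the KMS $2$-Wasserstein distance. We determine the order of the worst-case gap for every $p\ge1$. It equals $1$ for $p=1$, is at most $2$ for $p\ge2$, and grows as $n^{(p-1)(2-p)/p^2}$ in between. For $p=2$ we also give a polynomial-time approximation scheme. The constant bound comes from a formula for the distance in terms of effective resistances, which also yields a spectral version of the marriage theorem.

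## 1 Introduction

Projection to the line is a standard way to avoid the poor sample complexity of optimal transport (OT). The KMS Wasserstein distance of Wang, Gao and Xie [19] selects the projection from the unit ball of a reproducing kernel Hilbert space (RKHS). Wang, Boedihardjo and Xie [18] proved that its empirical version converges at the dimension-free rate $n^{-1/(2p)}$ for every bounded kernel.

Computation is less well understood. For $p=2$, the same paper shows that the finite-dimensional formulation is NP-hard for worst-case coefficients, and it proposes an SDR. The squared distance is guaranteed only to be at least a constant times $n^{-4}$ times the SDR value [18, Theorem 4.7]. Neither result uses the structure of the kernel, although the user is free to choose it. This leads to our question:

*Is there a natural class of kernels for which the SDR is accurate, and the distance tractable, on every data set?*

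We answer it for the kernels whose norm, modulo constants, is the energy of an electrical network. Our results are as follows.

- **Capacity formula.** For $p\ge2$, the distance and its relaxation are both within a factor $2$ of
$$\max_{A,B}\ (\mu(A)+\nu(B)-1)_+^{1/p}\,R(A,B)^{1/2},$$
where $R(A,B)$ is the effective resistance between disjoint sets. The SDR therefore inherits the finite-sample guarantee of the distance.
- **Relaxation gap.** For $p\ge2$, a deterministic rounding loses at most a factor $2$. For $1<p<2$, the worst-case gap is $\Theta(n^{(p-1)(2-p)/p^2})$, and a modified relaxation reduces it to a logarithmic factor.
- **Approximation scheme.** For $p=2$, the distance can be computed to any fixed relative accuracy in polynomial time.

### Literature Review

The SDR is the kernel form of the subspace robust Wasserstein distance [13]. General comparisons between sliced and unsliced transport are of Hölder type [12] or lose a power of $n$. For instance, Dym et al. [5] place the distortion of sorted linear projections between the orders $\sqrt n$ and $n^2$. For $p=1$, a Kantorovich potential is an optimal nonlinear slicer, as studied by Díaz Martín et al. [4]. Our case $p=1$ is a direct use of this fact.

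When $p=2$ and one measure is a point mass, the squared KMS distance is the reciprocal of a Dirichlet eigenvalue. Our capacity formula then reduces to the inequality of Maz'ya [9] and Muckenhoupt [11], stated for graphs by Miller, Walkington and Wang [10]; see also Schild [14]. In that case there is only one coupling, and the relaxation is exact. Our contribution is to treat two arbitrary measures, where the coupling depends on the projector.

The proofs borrow the Hopf–Lax semigroup, used for transport inequalities in [3], Baker's shifting technique [1], and Ishikawa's minimum-cut construction [7]. The energies we consider are the resistance forms of Kigami [8].

## 2 Background

Let $K$ be a kernel on a set $\mathcal B$, with RKHS $\mathcal H$. For a map $F:\mathcal B\to\mathbb R^m$, write $W_p(F)$ for the $p$-Wasserstein distance between $F_\#\mu$ and $F_\#\nu$.

**Definition 2.1 (KMS Distance and Its Relaxation).** For $p\in[1,\infty)$, let
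$$\mathcal{KMS}_p(\mu,\nu)=\sup_{\|f\|_{\mathcal H}\le1}W_p(f),\qquad \mathcal{SDR}_p(\mu,\nu)=\sup_{m\ge1}\ \sup_{\sum_{k\le m}\|f_k\|_{\mathcal H}^2\le1}W_p\big((f_1,\dots,f_m)\big).$$

The substitution $S=\sum_kf_k\otimes f_k$ shows that $\mathcal{SDR}_2^2$ is the optimal value of the program (SDR) in [18]. For $p\le2$, the objective $W_p^p$ is concave in $S$, so the relaxation is a convex program.

Adding a constant to $f$ does not change $W_p(f)$. For a finite set $V\subseteq\mathcal B$ and $f:V\to\mathbb R$, we therefore define
$$\mathcal E(f)=\inf\{\|g\|_{\mathcal H}^2:\ g-f\text{ is constant on }V\}.$$
For a vector-valued $F$, let $\mathcal E(F)$ be the sum over its coordinates. If $\mu,\nu$ are supported on $V$, the constraints in Definition 2.1 may be replaced by $\mathcal E(f)\le1$ and $\mathcal E(F)\le1$.

**Definition 2.2 (Resistance Kernel).** We call $K$ a *resistance kernel* if for every finite $V$ there are conductances $c_{uv}\ge0$ such that
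$$\mathcal E(f)=\sum_{\{u,v\}\subseteq V}c_{uv}\,(f(u)-f(v))^2\qquad\text{for all }f.$$

This network is connected, because $\mathcal E$ vanishes only on constants. Its Laplacian is the pseudoinverse of the centered Gram matrix.

**Example 2.3.** Let $L$ be the Laplacian of any finite connected weighted graph, such as a nearest-neighbor graph of high-dimensional data. Then $L^+$ and the regularized Laplacian kernel $(L+\lambda I)^{-1}$ of [16] are resistance kernels. Indeed, minimizing a network energy over the value at one vertex gives another network energy, by the star–mesh transform. For the second kernel, the free constant acts as the value at an extra ground vertex.

Other examples are the kernel $d(o,x)+d(o,y)-d(x,y)$ of a metric tree rooted at $o$, and the Laplace kernel $e^{-|x-y|}$ on $\mathbb R$ (see Appendix A).

The class has an intrinsic description through the maximum mean discrepancy, $\mathrm{MMD}(\mu,\nu)=\sup_{\|f\|_{\mathcal H}\le1}\int f\,d(\mu-\nu)$.

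**Proposition 2.4 (Connection with MMD).** For a resistance kernel, $\mathcal{SDR}_1=\mathcal{KMS}_1=\mathrm{MMD}$ on finitely supported measures. Conversely, a strictly positive definite kernel with $\mathcal{KMS}_1=\mathrm{MMD}$ on all such measures is a resistance kernel.

**Notations.** Unless stated otherwise, $K$ is a resistance kernel and $\mu,\nu$ are probability measures on a finite set $V$ with at least two elements. An *$n$-point measure* is an average of $n$ Dirac masses, with repetitions allowed. For $p>1$, put
$$q=\frac p{p-1},\qquad \kappa_p=p^{1/p}q^{1/q}\le2 .$$

## 3 Capacity Formula and Statistical Guarantees

The effective resistance between disjoint nonempty sets $A,B\subseteq V$ is defined by
$$R(A,B)^{-1}=\min\{\mathcal E(h):\ h=1\text{ on }A,\ h=0\text{ on }B\}.\tag{1}$$
Every coupling moves mass at least $\mu(A)+\nu(B)-1$ from $A$ to $B$. This suggests the quantity
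$$\mathcal C_p(\mu,\nu)=\max_{A,B}\ (\mu(A)+\nu(B)-1)_+^{1/p}\,R(A,B)^{1/2}.$$

**Theorem 3.1 (Capacity Formula).** For every $p\ge2$,
$$\mathcal C_p\le\mathcal{KMS}_p\le\mathcal{SDR}_p\le\kappa_p\,\mathcal C_p .$$
The constant $\kappa_2=2$ is optimal, even in the weaker inequality $\mathcal{KMS}_2\le2\,\mathcal C_2$.

The proof is in Appendix B. Its idea is to evolve a Kantorovich potential of the relaxed solution under the Hopf–Lax semigroup, and to record the time at which the value at each point falls below a level $a$. This arrival time is a scalar projector. The Hamilton–Jacobi equation bounds its energy on average over $a$.

The theorems of Hall and Strassen [6, 17] say when a coupling with prescribed support exists. The next result says when a coupling is spectrally dominated by a given network.

**Corollary 3.2 (Spectral Marriage Theorem).** Let $\lambda\ge0$, and suppose that $\mu(A)+\nu(B)\le1+\lambda/R(A,B)$ for all disjoint nonempty $A,B$. Then there is a coupling $\pi$ of $\mu$ and $\nu$ such that
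$$\sum_{u,v}\pi_{uv}(f(u)-f(v))^2\le4\lambda\,\mathcal E(f)\qquad\text{for every }f .$$
The constant $4$ is optimal.

Now let $\mu,\nu$ be arbitrary distributions on $\mathcal B$, with empirical measures $\widehat\mu_n,\widehat\nu_n$. Assume that $\mathcal H$ is separable and $K(x,x)\le A_0^2$. By [18, Theorem 3.2], with probability at least $1-\alpha$ we have $\mathcal{KMS}_p(\widehat\mu_n,\mu)\le\Delta/2$, where
$$\Delta=4A_0\Big(C+4\sqrt{\log(2/\alpha)}\Big)^{1/p}n^{-1/(2p)}$$
and $C$ is universal. The triangle inequality and Theorem 3.1 immediately give the following.

**Corollary 3.3 (Finite-Sample Guarantee for the SDR).** For $p\ge2$, with probability at least $1-2\alpha$,
$$\mathcal{KMS}_p(\mu,\nu)-\Delta\le\mathcal{SDR}_p(\widehat\mu_n,\widehat\nu_n)\le\kappa_p\big(\mathcal{KMS}_p(\mu,\nu)+\Delta\big).$$

**Remark 3.4 (Comparison with the Gaussian Kernel).** Some condition on the kernel is necessary. For $K(x,y)=e^{-\|x-y\|^2/2}$ on $\mathbb R^d$, the map $F(x)=d^{-1/2}e^{-\|x\|^2/2}x$ is feasible for the SDR and bi-Lipschitz on a small ball. Two independent uniform samples from this ball therefore typically have $\mathcal{SDR}_2\gtrsim n^{-1/d}$, while $\mathcal{KMS}_2\lesssim n^{-1/4}$. For $d\ge5$, both the bounded gap and Corollary 3.3 fail.

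## 4 Computing the KMS Wasserstein Distance

In this section, $\mu=\frac1n\sum_i\delta_{x_i}$ and $\nu=\frac1n\sum_i\delta_{y_i}$, and $V$ is the set of sample points.

### 4.1 Rounding the Semidefinite Relaxation

In [18], a relaxed solution is rounded by taking its leading eigenvector. We use its dual potentials instead.

**Algorithm 1 (Potential Sweep).** The input is a map $F$ with $\mathcal E(F)\le1$ and $W_p(F)>0$.

1. Compute optimal Kantorovich potentials $\psi$ and $\phi(u)=\min_v[\psi(v)+\|F(u)-F(v)\|^p]$, so that $W_p(F)^p=\int\phi\,d\mu-\int\psi\,d\nu$.
2. For each $a\in\phi(V)\cup\psi(V)$, set $A_a=\{\phi\ge a\}$ and $B_a=\{\psi<a\}$. If both are nonempty, compute the minimizer $h_a$ in (1).
3. Among the functions $h_a/\sqrt{\mathcal E(h_a)}$, return the one with the largest $W_p$.

The algorithm solves one OT problem and at most $4n$ Laplacian systems.

**Theorem 4.1 (Rounding Guarantee).** For $p\ge2$, the output $f$ of Algorithm 1 satisfies $\mathcal E(f)=1$ and $W_p(f)\ge W_p(F)/\kappa_p$.

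### 4.2 Theoretical Analysis of the Relaxation Gap

Let $\mathrm{Gap}_p(n)$ be the supremum of $\mathcal{SDR}_p/\mathcal{KMS}_p$ over all resistance kernels and all pairs of distinct $n$-point measures. It is bounded at $p=1$ and at $p=2$, but these two bounds do not interpolate.

**Theorem 4.2 (Relaxation Gap).** Let $n\ge2$.

(I) $\mathrm{Gap}_1(n)=1$, and $\mathrm{Gap}_p(n)\le\kappa_p$ for $p\ge2$.

(II) For $1<p<2$ and $\gamma=(p-1)(2-p)/p^2$,
$$n^{\gamma}/\sqrt2\ \le\ \mathrm{Gap}_p(n)\ \le\ 12\,n^{\gamma}.$$

(III) The SDR is not exact at $p=2$: $\ \liminf_{n\to\infty}\mathrm{Gap}_2(n)^2\ge83/81$.

The exponent $\gamma$ is largest at $p=4/3$, where it equals $1/8$. Both lower bounds already hold on weighted cycles.

The polynomial loss in (II) can be avoided by changing the relaxation. Define the Huber cost $\chi(r)=r^2$ for $0\le r\le\frac12$ and $\chi(r)=r-\frac14$ for $r\ge\frac12$. Let $T_\chi(F)$ be the OT cost between $\mu$ and $\nu$ for the ground cost $\chi(\|F(u)-F(v)\|)$, and put
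$$\mathcal{HR}_p=\sup_{t>0}\ t^{-1}\max_{\mathcal E(F)\le1}T_\chi(tF)^{1/p}.$$
Since $\chi(\sqrt{\cdot})$ is concave, the inner problem is a convex program in $S$.

**Proposition 4.3 (Huber Relaxation).** For $1<p<2$,
$$\mathcal{HR}_p/\sqrt8\ \le\ \mathcal{KMS}_p\ \le\ 6\,\big(\log_2(4n)\big)^{1/p}\,\mathcal{HR}_p .$$
At the price of another factor $2$, it suffices to consider $O(\log n)$ explicit values of $t$.

Theorem 4.2 and Proposition 4.3 are proved in Appendices C and D.

**Remark 4.4 (Other Kernels).** Let $K$ be any kernel whose energy on the sample satisfies $\mathcal E'\le\mathcal E\le\theta\mathcal E'$ for some network energy $\mathcal E'$. By scaling, the upper bounds of Theorem 4.2 hold for $K$ with an extra factor $\sqrt\theta$.

### 4.3 An Approximation Scheme

**Theorem 4.5 (Approximation Scheme).** Fix a rational $\varepsilon\in(0,\frac1{10}]$. Given $\mu\ne\nu$ and the rational Gram matrix of a resistance kernel on $V$, a deterministic polynomial-time algorithm finds a nonconstant $g$ with
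$$W_2(g)^2/\mathcal E(g)\ \ge\ (1-9\varepsilon)\,\mathcal{KMS}_2^2 .$$

The proof is in Appendix E. Once the one-dimensional dual potentials are fixed, optimizing the projector is a minimum-cut problem. We show that a finite list of potentials, depending only on $\varepsilon$, serves all inputs. The degree of the polynomial is independent of $\varepsilon$. The list, however, is doubly exponential in $\varepsilon^{-2}$, so the scheme is of theoretical interest only.

## 5 Concluding Remarks

For bounded resistance kernels, the KMS $2$-Wasserstein distance combines a dimension-free sample complexity with an accurate SDR and an approximation scheme. Two questions remain open. The first is the exact value of $\sup_n\mathrm{Gap}_2(n)$, which lies in $[\sqrt{83/81},\,2]$. The second is whether exact computation is NP-hard for these kernels.

## Appendix A. Proof of Proposition 2.4

Let $K$ be a resistance kernel and $\mathcal E(F)\le1$. By Kantorovich–Rubinstein duality, $W_1(F)=\int\varphi\circ F\,d(\mu-\nu)$ for some $1$-Lipschitz $\varphi$. Since $c_{uv}\ge0$, we have $\mathcal E(\varphi\circ F)\le1$. Hence $\mathcal{SDR}_1\le\mathrm{MMD}\le\mathcal{KMS}_1\le\mathcal{SDR}_1$.

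For the converse we use the Beurling–Deny criterion [2]: if a quadratic form vanishes on constants, is nonnegative, and satisfies $\mathcal E(|f|)\le\mathcal E(f)$, then it is a network energy. Indeed, the rows of its matrix sum to zero, and taking $f=1_u-1_v$ shows that the off-diagonal entries are nonpositive.

If $\mathcal{KMS}_1=\mathrm{MMD}$, then for all $f,\mu,\nu$,
$$\int|f|\,d(\mu-\nu)\le W_1(f)\le\sqrt{\mathcal E(f)}\ \mathrm{MMD}(\mu,\nu).$$
The MMD is the norm dual to $\sqrt{\mathcal E}$, so $\mathcal E(|f|)\le\mathcal E(f)$. ∎

The same criterion covers the Laplace kernel on $\mathbb R$, because its squared norm $\frac12\int(g^2+g'^2)$ does not increase under $g\mapsto|g-c|-|c|$.

## Appendix B. Proof of Theorems 3.1 and 4.1 and Corollary 3.2

**Lemma B.1 (Arrival Times).** Let $d$ be a pseudometric on $V$, let $p>1$, and let $\psi:V\to\mathbb R$. Put $\phi(u)=\min_v[\psi(v)+d(u,v)^p]$. For $a\in\mathbb R$, define
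$$f_a(u)=\min\Big\{1,\ \min_{v:\,\psi(v)<a}\frac{d(u,v)^q}{(a-\psi(v))^{q-1}}\Big\}.$$

(I) $f_a(u)=1$ if $\phi(u)\ge a$, and $f_a(u)=0$ if $\psi(u)<a$.

(II) $\int_{\mathbb R}|f_a(u)-f_a(u')|^p\,da\le\kappa_p^p\,d(u,u')^p$ for all $u,u'\in V$.

*Proof.* If $\phi(u)\ge a$, then $d(u,v)^p\ge a-\psi(v)$ for all $v$. Raising this to the power $q-1=q/p$ shows that every ratio is at least $1$. If $\psi(u)<a$, take $v=u$. This proves (I).

For (II), put $\delta=d(u,u')$ and $r_v(s)=(1-s)d(u,v)+s\,d(u',v)$ for $s\in[0,1]$. Then $|r_v'|\le\delta$. Let $g(s,a)$ be given by the formula for $f_a(u)$, with $r_v(s)$ in place of $d(u,v)$.

Consider a branch $b=r_v^q\,(a-\psi(v))^{1-q}$ of this minimum, and set $\rho=r_v/(a-\psi(v))$. Then
$$|\partial_sb|\le q\rho^{q-1}\delta,\qquad-\partial_ab=(q-1)\rho^q .$$
Since $p(q-1)=q$ and $q^p/(q-1)=\kappa_p^p$, we get
$$|\partial_sb|^p\le\kappa_p^p\,\delta^p\,(-\partial_ab).\tag{2}$$
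The constant branch $1$ also satisfies (2).

Away from the finitely many lines $a\in\psi(V)$, the function $g$ is locally a minimum of finitely many $C^1$ functions. It is therefore differentiable almost everywhere. At a point of differentiability, its gradient equals that of any branch attaining the minimum. So $g$ satisfies (2) almost everywhere.

For fixed $s$, the function $g(s,\cdot)$ is nonincreasing with values in $[0,1]$, so $\int(-\partial_ag)\,da\le1$. For fixed $a$, the function $g(\cdot,a)$ is Lipschitz. Jensen's inequality and Fubini's theorem now give
$$\int|g(1,a)-g(0,a)|^p\,da\le\int_0^1\!\!\int|\partial_sg|^p\,da\,ds\le\kappa_p^p\,\delta^p.\qquad∎$$

**Lower bound.** Let $h$ be the minimizer in (1). Every coupling gives $A\times B$ mass at least $\mu(A)+\nu(B)-1$. Hence
$$W_p\big(h/\sqrt{\mathcal E(h)}\big)\ge(\mu(A)+\nu(B)-1)_+^{1/p}\,R(A,B)^{1/2},\tag{3}$$
and so $\mathcal C_p\le\mathcal{KMS}_p\le\mathcal{SDR}_p$.

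**Upper bound and rounding.** Take $F,\phi,\psi$ as in Algorithm 1, and define $A_a,B_a$ for all real $a$. These two sets are disjoint because $\phi\le\psi$. Put
$$m_a=\mu(A_a)+\nu(B_a)-1=\mu(\phi\ge a)-\nu(\psi\ge a).$$
The layer-cake formula gives $\int m_a\,da=W_p(F)^p$.

Let $Q$ be the maximum of $m_a^{1/p}R(A_a,B_a)^{1/2}$ over the levels with $m_a>0$. At such levels both sets are nonempty, and Algorithm 1 examines every pair that occurs. Thus $Q\le\mathcal C_p$, and by (3) the output of the algorithm has value at least $Q$.

Apply Lemma B.1 with $d(u,v)=\|F(u)-F(v)\|$. By (I), the function $f_a$ is feasible in (1) for $(A_a,B_a)$. Therefore $m_a\le Q^p\,\mathcal E(f_a)^{p/2}$ for all $a$. Since $p\ge2$, Minkowski's inequality in $L^{p/2}$ and (II) give
$$\Big(\int\mathcal E(f_a)^{p/2}da\Big)^{2/p}\le\sum_{\{u,v\}}c_{uv}\Big(\int|f_a(u)-f_a(v)|^pda\Big)^{2/p}\le\kappa_p^2\,\mathcal E(F)\le\kappa_p^2 .$$
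Hence $W_p(F)\le\kappa_pQ$. This proves Theorem 4.1 and $\mathcal{SDR}_p\le\kappa_p\mathcal C_p$.

**Optimality.** Take the path $1,\dots,n+J$ with unit conductances. Let $\mu$ be uniform on its first $n$ vertices and $\nu$ on its last $n$. The projector $f(i)=i$ gives $\mathcal{KMS}_2^2\ge J^2/(n+J-1)$.

If $A$ and $B$ are at distance $w$, then $R(A,B)\le w$, and at least $w-1$ vertices lie in neither set. So $\mu(A)+\nu(B)-1\le(J+1-w)/n$, and $\mathcal C_2^2\le(J+1)^2/(4n)$. With $J=\lfloor\sqrt n\rfloor$, the ratio $\mathcal{KMS}_2/\mathcal C_2$ tends to $2$. ∎

**Proof of Corollary 3.2.** The hypothesis says that $\mathcal C_2^2\le\lambda$. The cost $\sum\pi_{uv}\|F(u)-F(v)\|^2$ is bilinear in $\pi$ and the Gram matrix of the centered map $F$. Both range over compact convex sets, so the minimax theorem gives
$$\min_\pi\max_{\mathcal E(F)\le1}\sum_{u,v}\pi_{uv}\|F(u)-F(v)\|^2=\mathcal{SDR}_2^2\le4\lambda .$$
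No coupling achieves a constant below $\mathcal{KMS}_2^2$, so the path example shows that $4$ is optimal. ∎

## Appendix C. Proof of Proposition 4.3 and the Upper Bounds in Theorem 4.2

Theorem 4.2(I) follows from Proposition 2.4 and Theorem 3.1. For the rest of this appendix, $1<p<2$.

**Lemma C.1.** Every $F$ satisfies $T_\chi(F)\le\mathcal{KMS}_p^p\,(8\,\mathcal E(F))^{p/2}$.

*Proof.* Let $d(u,v)=\|F(u)-F(v)\|$. Take optimal potentials $\phi_0,\psi$ for the cost $\chi\circ d$, with $\psi(v)=\max_u[\phi_0(u)-\chi(d(u,v))]$. Since $\chi$ is $1$-Lipschitz, so is $\psi$ with respect to $d$.

Put $\phi(u)=\min_v[\psi(v)+d(u,v)^2]$. Because $\chi(r)\le r^2$, we have $\phi\ge\phi_0$. Hence
$$\int\phi\,d\mu-\int\psi\,d\nu\ge T_\chi(F),\qquad\psi-\tfrac14\le\phi\le\psi .$$
Add a common constant so that $\phi\ge0$. Let $f_a$ be given by Lemma B.1 with exponent $2$, and let $U$ be uniform on $(0,1)$. Define
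$$f=\sum_{k\ge0}f_{U+k},\qquad N(t)=\#\{k\ge0:U+k\le t\}.$$

By Lemma B.1(I), $N(\phi)\le f\le N(\psi)$. Since $N$ is integer-valued,
$$|f(u)-f(v)|^p\ge N(\phi(u))-N(\psi(v)).$$
Also $\mathbb EN(t)=t$ for $t\ge0$. Integrating against an optimal coupling and taking expectations gives $\mathbb E\,W_p(f)^p\ge T_\chi(F)$.

Now fix $u,v$ and put $\delta=d(u,v)$. The levels $a$ with $f_a(u)\ne f_a(v)$ lie in a half-open interval of length at most $\delta+\frac14$.

- If $\delta\le\frac34$, at most one of the levels $U+k$ lies in this interval. Then $\mathbb E(f(u)-f(v))^2\le4\delta^2$ by Lemma B.1(II).
- If $\delta>\frac34$, then $|f(u)-f(v)|\le\delta+\frac54\le\frac83\delta$.

Thus $\mathbb E\,\mathcal E(f)\le8\,\mathcal E(F)$. Finally, $W_p(f)^p\le\mathcal{KMS}_p^p\,\mathcal E(f)^{p/2}$, and Jensen's inequality applies because $p\le2$. ∎

**Proof of Proposition 4.3.** The first inequality is Lemma C.1 applied to $tF$.

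For the second, let $\mathcal E(f)=1$ and $W_p(f)=w=\mathcal{KMS}_p>0$. The displacements in the sorted matching are at most $nw$. Those of size at least $w/2$ contribute at least $w^p/2$ to $W_p(f)^p$, and they fall into at most $L=\log_2(4n)$ dyadic ranges. Hence some range $[s,2s)$ contains a fraction $\rho$ of the $n$ pairs with $\rho(2s)^p\ge w^p/(2L)$.

On the line, the sorted matching is also optimal for the convex cost $\chi(|\cdot|)$. So $T_\chi(f/s)\ge3\rho/4$, and
$$w\le2(8L/3)^{1/p}\,s\,T_\chi(f/s)^{1/p}\le6L^{1/p}\,\mathcal{HR}_p .$$

For $n$-point measures and $p\le2$, we have $W_1\le W_p\le\sqrt n\,W_1$. Proposition 2.4 therefore gives
$$\mathrm{MMD}\le\mathcal{KMS}_p\le\sqrt n\ \mathrm{MMD}\qquad(1\le p\le2).\tag{4}$$
In particular, $s/\mathrm{MMD}\in[\frac12,n^{3/2}]$. Rounding $t=1/s$ up to a power of $2$ loses at most a factor $2$, which proves the last claim. ∎

**Upper bound in Theorem 4.2(II).** Let $\mathcal E(F)\le1$ and $w=W_p(F)>0$, and set $\tau=n^{-1/q}$. For any permutation $\sigma$, put
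$$s_i=\min\{\|F(x_i)-F(y_{\sigma(i)})\|/w,\ n^{1/p}\}.$$
Whether or not some term is truncated, $\sum_is_i^p\ge n$. The terms with $s_i\ge\frac12$ contribute at least $n/2$. For these terms $s_i^2\ge s_i^p/2$ and $s_i\ge\tau s_i^p$, so
$$\chi(\tau s_i)\ge\min\{\tau^2s_i^2,\ \tau s_i/2\}\ge\tau^2s_i^p/2 .$$
Some optimal coupling is a permutation, so $T_\chi(\tau F/w)\ge\tau^2/4$. Lemma C.1 now yields
$$w\le4^{1/p}\sqrt8\ \tau^{1-2/p}\,\mathcal{KMS}_p\le12\,n^\gamma\,\mathcal{KMS}_p.\qquad∎$$

## Appendix D. Proof of the Lower Bounds in Theorem 4.2

Take the path $0,1,\dots,k$ with unit conductances, and add an edge $\{0,k\}$ of conductance $c$. Both samples contain each of $1,\dots,k-1$ once. The first sample also contains $J$ copies of $0$, and the second contains $J$ copies of $k$. Thus $n=k-1+J$.

A scalar $f$ with $f(0)=f(k)$ has $W_p(f)=0$. Any other $f$ can be normalized so that $f(0)=0$ and $f(k)=1$. Its values in $[0,1]$, listed with multiplicity, divide this interval into consecutive gaps $d_i\ge0$. Extend $(d_i)$ by zeros in both directions.

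Match the values outside $[0,1]$ to themselves, and match the others in sorted order. Every gap is spanned by an edge of the path. Therefore
$$nW_p(f)^p\le\sum_i(d_{i+1}+\dots+d_{i+J})^p,\qquad\mathcal E(f)\ge c+\sum_id_i^2,\qquad\sum_id_i=1.\tag{5}$$

**Part (II).** Take $J=1$, $k=n$ and $c=n^{1-2/p}$. With $Q=\sum d_i^2$, Hölder's inequality gives $\sum d_i^p\le Q^{p-1}$. Since $1/q<1/2$, (5) implies
$$n^{1/p}\,\mathcal{KMS}_p\le\sup_{Q\ge0}\frac{Q^{1/q}}{\sqrt{c+Q}}\le c^{1/q-1/2}.$$

By Schoenberg's theorem [15], the metric $|s-t|^{1/p}$ on $\mathbb R$ embeds isometrically in Hilbert space. So there is a map $F$ with $\|F(i)-F(j)\|^p=|i-j|/n$. Every matching has total cost at least $\frac1n\sum_i(y_i-x_i)=1$, and $\mathcal E(F)=2c$. Hence $n^{1/p}\,\mathcal{SDR}_p\ge(2c)^{-1/2}$. The ratio is at least $c^{-1/q}/\sqrt2=n^\gamma/\sqrt2$.

**Part (III).** Take $J=3$ and $c=\frac14$, and put $r_j=\sum_id_id_{i+j}$. The cost bound in (5) equals
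$$Z=3r_0+4r_1+2r_2\le9r_0 .$$
Since $1=(\sum d_i)^2\ge r_0+2r_1+2r_2+2r_3$, we have
$$4\mathcal E(f)\ge Z+2(r_0-r_1+r_3).$$
The identity $2(r_0-r_j)=\sum_i(d_{i+j}-d_i)^2$ and the triangle inequality give $r_0-r_3\le9(r_0-r_1)$. Hence $r_0-r_1+r_3\ge r_0/9\ge Z/81$, and
$$n\,\mathcal{KMS}_2^2\le4\cdot\tfrac{81}{83}.$$

For the relaxation, use the helix
$$F(j)=\Big(\frac k{2\pi}\cos\frac{2\pi j}k,\ \frac k{2\pi}\sin\frac{2\pi j}k,\ \frac{2j}{\sqrt k}\Big).$$
Let $m=|i-j|$ and $b=m(k-m)/k$. Using $\sin\pi t\ge\pi t(1-t)$ on $[0,1]$,
$$\|F(i)-F(j)\|^2=\frac{k^2}{\pi^2}\sin^2\frac{\pi m}k+\frac{4m^2}k\ \ge\ b^2-4b+4m\ \ge\ 4m-4 .$$
Since $\sum_i(y_i-x_i)=3k$, every matching has total cost at least $12k-4n=8k-8$. Also $\mathcal E(F)\le k(1+4/k)+k=2k+4$. So $n\,\mathcal{SDR}_2^2\ge(8k-8)/(2k+4)$, which tends to $4$. ∎

Repeated sample points are not essential here. Attaching each sample to its vertex by its own edge of resistance $\eta$ makes the samples distinct, and changes both distances by at most $2\sqrt\eta$.

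## Appendix E. Proof of Theorem 4.5

Write $T(f)=nW_2(f)^2$ and $\lambda^*=\max_fT(f)/\mathcal E(f)=n\,\mathcal{KMS}_2^2$. Put $\Lambda=5e^{1/\varepsilon^2}$, and fix an integer $k\ge4\Lambda^2/\varepsilon$.

**Step 1: A finite list of potentials.** A *staircase* is a lattice path from $(0,0)$ to $(1,1)$ whose steps have length $1/k$ and go right or up. There are at most $4^k$ staircases. Given one, let $\tau(s)$ be its height at abscissa $s$ and $\tau^*(t)$ its abscissa at height $t$. Both are defined outside a finite set. Put
$$\alpha(s)=s^2-2\int_0^s\tau,\qquad\beta(t)=2\int_0^t\tau^*-t^2 .$$
By Young's inequality, the slack
$$(s-t)^2-\alpha(s)+\beta(t)=2\Big(\int_0^s\tau+\int_0^t\tau^*-st\Big)$$
is nonnegative. It vanishes on the staircase, and in particular at $(0,0)$ and $(1,1)$. Thus every $g:V\to[0,1]$ satisfies
$$D_\tau(g):=\sum_i\alpha(g(x_i))-\sum_i\beta(g(y_i))\le T(g).\tag{6}$$

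The slack is $2$-Lipschitz in each variable. Any coordinatewise nondecreasing sequence in $[0,1]^2$, once rounded down to the lattice, lies on a staircase. For that staircase, the slack is at most $4/k$ along the original sequence.

**Step 2: An integer projector.** Take an optimal $f^*$, scaled so that $T(f^*)=4n^3/\varepsilon^2$. Label the samples so that both $f^*(x_i)$ and $f^*(y_i)$ are nondecreasing in $i$. The values of $f^*$ divide its range into fewer than $2n$ gaps. Collapse each gap that is spanned by no pair $(f^*(x_i),f^*(y_i))$, and round every other gap down to an integer.

This produces $f:V\to\{0,\dots,M_0\}$ with $M_0\le\sqrt{nT(f^*)}=2n^2/\varepsilon$. The labeling stays sorted, the energy does not increase, and each displacement decreases by at most $2n$. Hence $\sqrt{T(f)}\ge(1-\varepsilon)\sqrt{T(f^*)}$, and
$$T(f)\ge(1-\varepsilon)^2\lambda^*\mathcal E(f)>0.\tag{7}$$

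Let $J_i$ be the closed interval between $f(x_i)$ and $f(y_i)$, and let $\ell_i$ be its length. Then $T(f)=\sum\ell_i^2$. Because the labeling is sorted, no $J_j$ lies in the interior of another $J_i$.

**Step 3: Random blocks.** Define $h(z)=\min_i\max_{t\in J_i}|z-t|$. For every $i$,
$$h(z)\le\ell_i+\operatorname{dist}(z,J_i)\quad\text{for all }z,\qquad h(z)\ge\operatorname{dist}(z,\partial J_i)\quad\text{for }z\in J_i .$$

For integers $0<z<M_0$, let $\theta_z=\min\{1,\varepsilon^2/h(z)\}$, with $\theta_z=1$ if $h(z)=0$. Lay half-open intervals of lengths $\theta_1,\theta_2,\dots$ end to end. Call $z$ a *cut* if its interval meets $U+\mathbb Z$, where $U$ is uniform on $(0,1)$. Then $z$ is a cut with probability $\theta_z$, and every run of consecutive non-cuts has $\sum\theta_z<1$. The cuts, together with $0$ and $M_0$, divide $[0,M_0]$ into closed *blocks* $I$.

If $\ell_i=0$, then $J_i$ is an endpoint of a block. Suppose now that $\ell_i\ge1$. Fewer than $\ell_i$ integers of $J_i$ are at distance at least $\varepsilon\ell_i$ from both of its ends, and each has $\theta_z\le\varepsilon/\ell_i$. With probability at least $1-\varepsilon$, none of them is a cut. Therefore
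$$\mathbb E\sum_I|I\cap J_i|^2\ge(1-\varepsilon)(1-2\varepsilon)^2\ell_i^2\ge(1-5\varepsilon)\ell_i^2.\tag{8}$$

If a block meeting $J_i$ extends a distance $m\ge1$ beyond one end of $J_i$, then
$$1>\sum_{j=1}^{m-1}\frac{\varepsilon^2}{\ell_i+j}\ge\varepsilon^2\log\frac{\ell_i+m}{\ell_i+1},$$
so $m\le2e^{1/\varepsilon^2}\ell_i$. The blocks meeting $J_i$ thus have total length at most $\Lambda\ell_i$, and
$$\sum_{I:\,I\cap J_i\ne\emptyset}|I|^2\le\Lambda^2\ell_i^2.\tag{9}$$

**Step 4: One good block.** By (8), we can fix $U$ so that $\sum_{i,I}|I\cap J_i|^2\ge(1-5\varepsilon)T(f)$. For a block $I=[a,b]$, let $g_I$ be $(f-a)/(b-a)$ clipped to $[0,1]$. Comparing edge by edge gives
$$\sum_I|I|^2\,\mathcal E(g_I)\le\mathcal E(f).$$

The pairs $(g_I(x_i),g_I(y_i))$ form a nondecreasing sequence. Choose a staircase $\tau_I$ for it as in Step 1. If $\ell_i=0$ or $I\cap J_i=\emptyset$, the $i$-th pair is $(0,0)$ or $(1,1)$ and has zero slack. By (9) and (7),
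$$\sum_I|I|^2D_{\tau_I}(g_I)\ \ge\ \sum_{i,I}|I\cap J_i|^2-\frac{4\Lambda^2}k\,T(f)\ \ge\ (1-6\varepsilon)T(f)\ >\ (1-8\varepsilon)\lambda^*\mathcal E(f).$$
Hence some block satisfies
$$D_{\tau_I}(g_I)>(1-8\varepsilon)\lambda^*\,\mathcal E(g_I).\tag{10}$$

**Step 5: The algorithm.** By (4), we can list $O(\varepsilon^{-1}\log(2n))$ positive rationals $\lambda$, one of which lies in $[(1-9\varepsilon)\lambda^*,(1-8\varepsilon)\lambda^*]$. For each such $\lambda$, each staircase, and each positive integer $M\le2n^2/\varepsilon$, maximize
$$D_\tau(g)-\lambda\,\mathcal E(g)\qquad\text{over }g:V\to\{0,\tfrac1M,\dots,1\}.$$

Ishikawa [7] showed that a sum of arbitrary unary terms and nonnegatively weighted convex functions of label differences can be minimized exactly over $\{0,\dots,M\}^V$. The method is one minimum cut in a graph with $O(|V|M)$ nodes. It applies here because $c_{uv}\ge0$, so each maximization takes polynomial time.

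By (10), the maximum is positive for some choice with $\lambda\ge(1-9\varepsilon)\lambda^*$. By (6), the corresponding maximizer satisfies $T(g)>\lambda\,\mathcal E(g)$, and in particular it is nonconstant. The algorithm returns the nonconstant maximizer with the largest ratio $T(g)/\mathcal E(g)$. ∎
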